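# Krylov sparsity on a tapped delay line: The exact decay exponent for Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krylov-proportionate adaptive filters rely on a basis, built from a short training record, that should make a dispersive system sparse. We determine how much sparsity this basis provides on a tapped delay line. The input is stationary Gaussian with summable autocovariance and positive spectrum, the $M$ taps and the noise are white Gaussian, and there are $T\sim\alpha M$ training samples with $\alpha>1$. We prove that, as $k,M\to\infty$, the squared $k$th Krylov coefficient of the sample Wiener solution is, in probability,

$$\exp\{-(\Gamma+o(1))L_k^2\},\qquad \Gamma=\frac{3}{\log\frac{\alpha+2}{\alpha-1}},\qquad L_k=\log\frac{k}{\sqrt{\min\{k,\log M\}}},$$

provided that $\limsup\Gamma L_k^2/\log M<1$. The best $k$-term approximation error and the conjugate gradient error obey the same law, whereas independent regressors give geometric decay. The exponent depends on neither the input spectrum nor the noise level. No deterministic well-conditioned preconditioner changes it, including exact whitening. We also show that the errors collapse beyond the stated range. This gives, on the logarithmic scale, the number of Krylov directions needed for any vanishing error that is at least polynomially small in $M$.

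*Keywords:* Krylov subspace; Proportionate update; Tapped delay line; Random Toeplitz matrix; Conjugate gradient

## 1. Introduction

Echo cancellers and channel equalizers must identify long impulse responses at a low cost per sample. Proportionate updates [2] speed up this task when the response is sparse. In [3], Yukawa carries them over to dispersive responses by adapting in a Krylov basis computed from estimated second-order statistics, with a whitening step for colored inputs [4]. In [1], Sayin, Yilmaz, Demir and Kozat combine this basis with the mean-fourth and mixed-norm costs. Their experiments estimate the basis from $2M$ samples, and their algorithms reach linear complexity by giving individual gains to only a few leading directions. The case for the whole family therefore rests on how fast the Krylov coefficients decay.

For independent regressors, as assumed in the analysis of [1], Krylov methods have sharp large-system limits, both for reduced-rank filters [5] and for iterative solvers [6–8]. In particular, for white regressors and no noise, the MINRES formula of [7] shows that the energy outside the first $k$ directions tends to

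$$\frac{\alpha-1}{\alpha^{k+1}-1}.\tag{1}$$

In a transversal filter, however, successive regressors share all but one sample, and the data matrix is Toeplitz. In [9], the authors show that the sample covariance of a white input is close to the identity once $T$ is a large multiple of $M\log M$. For $T$ proportional to $M$, its smallest eigenvalue tends to zero [10] and its largest grows like $\log M$ [11]. Results on extreme eigenvalues do not determine the Krylov coefficients, since a Krylov method can remove isolated eigenvalues one at a time. One needs to know how the spectrum fills short intervals near both of its ends.

In this paper, we find the decay exponent on the delay line, under the Gaussian model of Assumptions 1–3. Our contributions are as follows. (1) We prove the law displayed in the abstract for individual coefficients, for truncation, for best $k$-term approximation and for conjugate gradients (Theorem 3). (2) We show that it holds for every deterministic well-conditioned preconditioner. (3) We determine the logarithm of the number of directions needed for a given accuracy (Corollary 1). (4) As the main tool, we obtain lower bounds for the number of singular values in individual short intervals at both ends of the spectrum (Theorem 2). For these, we use the idea of bounding a density of states from below through local changes of the randomness, which comes from the theory of disordered systems [12,13].

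Section 2 sets up the model, and Section 3 expresses sparsity through polynomials. Section 4 treats a short filter, and Section 5 transfers the outcome to the subbands of a long one. We prove the main results in Section 6 and conclude in Section 7.

*Notation:* Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. Multiplication by the indicator of a set $S$ is $1_S$. Positive constants $c,C$ may change between lines and may depend on the model and on fixed small parameters $\varepsilon,\eta$. An event holds w.h.p. if its probability tends to one.

## 2. System description

We observe $d_t=\mathbf w_0^T\mathbf x_t+v_t$ for $t=1,\dots,T$, where $\mathbf x_t=[x_t,\dots,x_{t-M+1}]^T$.

**Assumption 1.** The input is a fixed real, zero-mean, stationary Gaussian process. Its autocovariance $r_j$ is absolutely summable, and its spectral density is positive everywhere.

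**Assumption 2.** The system is $\mathbf w_0\sim N(\mathbf 0,\mathbf I/M)$. The noise is i.i.d. $N(0,\sigma_v^2)$ with fixed $\sigma_v\ge0$. The input, system and noise are independent.

**Assumption 3.** As $M\to\infty$, $T/M\to\alpha\in(1,\infty)$. The preconditioner $\mathbf W\in\mathbb R^{M\times M}$ is deterministic, and $\|\mathbf W\|,\|\mathbf W^{-1}\|\le C$.

Both $\mathbf W=\mathbf I$ and the whitening matrix $E[\mathbf x_t\mathbf x_t^T]^{-1/2}$ are allowed. Let $\mathbf X$ have rows $\mathbf x_t^T$, and put

$$\mathbf Z=\mathbf X\mathbf W/\sqrt T,\qquad \hat{\mathbf R}=\mathbf Z^T\mathbf Z,\qquad \hat{\mathbf p}=\mathbf Z^T\mathbf d/\sqrt T,\qquad \hat{\mathbf w}=\hat{\mathbf R}^{-1}\hat{\mathbf p}.$$

The inverse exists almost surely. The sample Wiener solution $\hat{\mathbf w}$ equals $\mathbf W^{-1}\mathbf w_0$ when there is no noise. Given $\mathbf X$, it is zero-mean Gaussian with covariance $\mathbf W^{-1}\mathbf W^{-T}/M+\sigma_v^2\hat{\mathbf R}^{-1}/T$, so

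$$\frac cM\mathbf I\preceq\operatorname{Cov}(\hat{\mathbf w}\mid\mathbf X)\preceq\frac CM(\mathbf I+\hat{\mathbf R}^{-1}).\tag{2}$$

We write $s_i$ for the singular values of $\mathbf Z$ and $\mathbf u_i,\mathbf v_i$ for its left and right singular vectors. The number of $s_i$ in an interval $I$ is $\mathcal N(I)$. Finally, $\Gamma(\beta)=3/\log\frac{\beta+2}{\beta-1}$ and $\Gamma=\Gamma(\alpha)$.

## 3. Krylov projection and measures of sparsity

Let $\mathbf q_1,\mathbf q_2,\dots$ orthonormalize $\hat{\mathbf p},\hat{\mathbf R}\hat{\mathbf p},\dots$, completed to a basis if necessary. The Krylov coefficients are $\gamma_j=\mathbf q_j^T\hat{\mathbf w}$. We consider three errors:

$$\tau_k=\sum_{j>k}\gamma_j^2,\qquad \tau_k^{\rm best}=\min_{|S|=k}\sum_{j\notin S}\gamma_j^2,\qquad \tau_k^{\rm cg}=\min_{\mathbf w\in\operatorname{span}(\mathbf q_1,\dots,\mathbf q_k)}\|\mathbf Z(\mathbf w-\hat{\mathbf w})\|^2 .$$

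The last is the excess training error after $k$ conjugate gradient steps from zero.

Define the measure $\mu=\sum_i(\mathbf v_i^T\hat{\mathbf w})^2\delta_{s_i}$ and the Christoffel functions

$$E_p(k)=\min_{\deg P\le k,\ P(0)=1}\int s^{2p}P(s^2)^2\,d\mu,\qquad p\in\{-1,0,1\}.$$

Since $\hat{\mathbf p}=\hat{\mathbf R}\hat{\mathbf w}$, we have $\tau_k=E_0(k)$ and $\tau_k^{\rm cg}=E_1(k)$.

If $\tau_j>0$, the orthonormal polynomials $\pi_0,\dots,\pi_j$ of $\mu$ in the variable $s^2$ exist, and $1/\tau_j=\sum_{i\le j}\pi_i(0)^2$. The minimizer $P_j$ of $E_{-1}(j)$ is $\mu$-orthogonal to all polynomials of lower degree, so $P_j=\pi_j/\pi_j(0)$. Hence

$$\gamma_j^2=\tau_{j-1}-\tau_j=\frac{\tau_{j-1}\tau_j}{\int P_j(s^2)^2\,d\mu}.\tag{3}$$

The next two sections supply the estimates on $\mu$ that we need.

## 4. Analysis of a short filter

In this section, $L\to\infty$, $m\asymp L^{3/2}$ and $t/m\to\beta\in(1,\infty)$. Let $\mathbf Y=[y_{i+j}]_{0\le i<t,\,0\le j<m}$, where the $y_i$ are i.i.d. standard circular complex Gaussian. Reversing the columns makes $\mathbf Y$ Toeplitz. We estimate

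$$p_L=\Pr\{s_{\min}(\mathbf Y)\le e^{-L}\}.$$

The symbols $\lesssim,\gtrsim$ omit factors $e^{O(m\log m)}=e^{o(L^2)}$.

For a real function $f$ on the unit circle, let $\langle f\rangle$ be its mean. The operator $\Lambda$ multiplies the $j$th Fourier coefficient by $|j|$. We write $D_t(e^f)$ for the $t\times t$ Toeplitz determinant with symbol $e^f$, and $\Delta$ for a Vandermonde determinant. We use Heine's formula and the strong Szegő theorem in its monotone form [14]:

$$D_t(e^f)=\frac1{t!}\int|\Delta(e^{i\theta_1},\dots,e^{i\theta_t})|^2\prod_je^{f(\theta_j)}\frac{d\theta_j}{2\pi},\tag{4}$$

$$t\langle f\rangle\le\log D_t(e^f)\le t\langle f\rangle+\tfrac12\langle f\Lambda f\rangle.\tag{5}$$

To a vector $\mathbf w$ we attach $w(z)=\sum_jw_jz^j$ and $f=\log(1+|w|^2)$. The covariance of $\mathbf Y\mathbf w$ is Toeplitz with symbol $|w|^2$, so $E\,e^{-\|\mathbf Y\mathbf w\|^2}=1/D_t(e^f)$.

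By spectral factorization, $e^f=|\varphi|^2$, where $\varphi(z)=e^{\langle f\rangle/2}\prod_j(1-a_jz)$ has fewer than $m$ factors and $|a_j|<1$. Each factor contributes one minus a Poisson kernel to $\Lambda f$. Thus

$$f\ge0,\qquad\Lambda f\le m.\tag{6}$$

### 4.1. The least-squares error density

Given $\mathbf Y$, draw a circular Gaussian $\mathbf w$ with covariance $(\mathbf Y^*\mathbf Y)^{-1}$. Its marginal density is

$$p(\mathbf w)=\pi^{-m}E\big[\det(\mathbf Y^*\mathbf Y)\,e^{-\|\mathbf Y\mathbf w\|^2}\big],$$

and Gaussian tail bounds give

$$p_L\le e\Pr\{\|\mathbf w\|\ge e^L\},\qquad p_L\ge\Pr\{\|\mathbf w\|\ge me^L\}-2^me^{-m^2/2}.\tag{7}$$

For fixed $\mathbf w$, put $\mathcal Q(\mathbf y)=\|\mathbf y\|^2+\|\mathbf Y\mathbf w\|^2$, and let $E_w$ refer to the Gaussian law proportional to $e^{-\mathcal Q}$. Then

$$p(\mathbf w)=\pi^{-m}E_w[\det\mathbf Y^*\mathbf Y]\,/\,D_t(e^f).\tag{8}$$

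Suppose $t=2q$, and let $\mathbf y_i=[y_i,\dots,y_{i+m-1}]^T$. Add to $\|\mathbf y_i\|^2$ the energy of the outputs $(\mathbf Y\mathbf w)_i,\dots,(\mathbf Y\mathbf w)_{i+q-1}$ and of the other input samples that they involve. Minimizing over these other samples defines a form $\mathbf y_i^*\mathbf Q_+\mathbf y_i$. Define $\mathbf Q_-$ in the same way from the outputs $i-q,\dots,i-1$. Neither matrix depends on $i$, and $\mathbf Q_\pm\succeq\mathbf I$.

For $i<q$ we have $\mathbf y_i^*\mathbf Q_+\mathbf y_i\le\mathcal Q$, hence $\mathbf y_i\mathbf y_i^*\preceq\mathcal Q\,\mathbf Q_+^{-1}$. For $i\ge q$ the same holds with $\mathbf Q_-$. Under $E_w$, the variable $\mathcal Q$ is Gamma distributed with shape $t+m-1$. Therefore

$$E_w[\det\mathbf Y^*\mathbf Y]\le q^mE_w[\mathcal Q^m]\det(\mathbf Q_+^{-1}+\mathbf Q_-^{-1})\lesssim\det(\mathbf Q_+^{-1}+\mathbf Q_-^{-1}).$$

Given $\mathbf y_q$, the two halves of the output are independent. For each half, the conditional mean of the exponential of minus its energy is $D_q(e^f)^{-1}\det\mathbf Q_\pm\,e^{-\mathbf y_q^*(\mathbf Q_\pm-\mathbf I)\mathbf y_q}$. Integrating over $\mathbf y_q$ gives

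$$\frac1{D_t(e^f)}=\frac{\det\mathbf Q_+\det\mathbf Q_-}{D_q(e^f)^2\det(\mathbf Q_++\mathbf Q_--\mathbf I)}\le\frac{2^m}{D_q(e^f)^2\det(\mathbf Q_+^{-1}+\mathbf Q_-^{-1})}.$$

The unknown determinant cancels in (8), and we obtain, uniformly in $\mathbf w$,

$$p(\mathbf w)\lesssim D_q(e^f)^{-2}.\tag{9}$$

### 4.2. The extremal frequency response

For $0<b<1$ and $|\theta|\le\pi$, define

$$\chi_b(\theta)=\Big(1-\frac{b^2}{\sin^2(\theta/2)}\Big)_+^{1/2},\qquad U_b(\theta)=\int_{|\theta|}^\pi\Big(\frac1{\sin^2(\phi/2)}-\frac1{b^2}\Big)_+^{1/2}d\phi .$$

The density $\chi_b$ is familiar from circular Jacobi ensembles [15]. The function $\Psi(z)=(1+4b^2z/(1-z)^2)^{1/2}$ is analytic in the disc and differs from $b(1+z)/(1-z)$ by a bounded function. On the circle, away from $1$, it satisfies $\operatorname{Re}\Psi=\chi_b$ and $\operatorname{Im}\Psi=-bU_b'$. Hence $U_b$ equals $\operatorname{Re}\int_0^z(\Psi(\zeta)-1)\,d\zeta/(b\zeta)$ up to a constant. Taking the radial derivative yields

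$$\Lambda U_b=\delta_0-(1-\chi_b)/b,\qquad\text{where }\langle f\delta_0\rangle=f(0).\tag{10}$$

For $a<b\to0$, the substitution $s=\sin(\phi/2)$ and Frullani's integral give

$$\langle U_b\rangle=(1+o(1))\,b,\qquad (U_b-U_a)(0)=(2+o(1))\log(b/a).\tag{11}$$

Take an amplitude $A\asymp L$, and set

$$a=\frac{3A}{t+2m},\qquad b=\frac{3A}{t-m},\qquad F=A(U_b-U_a),\qquad g=\Lambda F,\qquad\mathcal E=\tfrac12\langle Fg\rangle .$$

The function $F$ is continuous, nonnegative, even, and nonincreasing on $[0,\pi]$. By (10),

$$\rho:=m-g=\frac{t+2m}3\chi_a-\frac{t-m}3\chi_b,\qquad 0\le\rho\le\frac{t+2m}3.\tag{12}$$

For smooth $f$ satisfying (6), we have $\langle f\Lambda U_b\rangle\ge f(0)-\langle f\rangle/b$ and $\langle f\Lambda U_a\rangle=\langle U_a\Lambda f\rangle\le m\langle U_a\rangle$. Consequently,

$$(t-m)\langle f\rangle+3\langle fg\rangle\ge3Af(0)-3Am\langle U_a\rangle.\tag{13}$$

Equality holds for $f=F$, because $F\chi_b=0$ and $g=m$ on the support of $U_a$.

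By (11), both $(t-m)\langle F\rangle$ and $3Am\langle U_a\rangle$ equal $3A^2(1-a/b)+o(L^2)$. The equality case of (13) thus gives

$$K:=(t-m)\langle F\rangle+3\mathcal E=\tfrac32AF(0)+o(L^2),\qquad F(0)=\frac{(6+o(1))A}{\Gamma(\beta)}.\tag{14}$$

### 4.3. Upper bound

Deleting a row can only increase $p_L$, so we assume $t=2q$. Choose $A=\Gamma(\beta)L/3$. Then $F(0)\sim2L$ and $K\sim\Gamma(\beta)L^2$.

By (12), $(q+g)/q$ and $(m-g)/m$ are bounded probability densities. Apply Jensen's inequality to (4), with i.i.d. nodes drawn from these densities. Since $\log|1-e^{i\theta}|=-\sum_{j\ge1}\cos(j\theta)/j$, the mean of $\log|\Delta|^2$ is at least $-\mathcal E$ in both cases. Hence

$$D_q(e^f)\gtrsim e^{\langle f(q+g)\rangle-\mathcal E},\qquad D_m(e^{-f})\gtrsim e^{-\langle f(m-g)\rangle-\mathcal E}.$$

The determinants are rotation invariant, so we may place the maximum of $f$ at $0$. Now (9), (13) and the equality case give

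$$p(\mathbf w)\lesssim e^{-K-3A(\max f-F(0))}D_m(e^{-f}).\tag{15}$$

The map from $\mathbf w$ to its values at $m$ nodes has real Jacobian $|\Delta|^2$. By (4), therefore,

$$\int_{\|\mathbf w\|\le R}D_m(e^{-f})\,d\mathbf w\le\big(\pi\log(1+mR^2)\big)^m.$$

On the shell $e^{L+j}\le\|\mathbf w\|<e^{L+j+1}$, we have $\max f\ge2(L+j)$. Summing over shells in (7) yields

$$p_L\le e^{-K+o(L^2)}\sum_{j\ge0}e^{-6Aj}\big(C(L+j)\big)^m=e^{-(\Gamma(\beta)+o(1))L^2}.$$

The last step uses $(L+j)^m\le L^me^{mj/L}$ and $m/L=o(A)$.

### 4.4. Lower bound

Renaming $m$, we let $\mathbf Y$ have $m+1$ columns. Choose $A=(1+\varepsilon)\Gamma(\beta)L/3$. Define $\theta_1,\dots,\theta_m$ by $\int_0^{\theta_j}\rho\,d\theta/2\pi=j-\frac12$. By (12), these nodes are at least $3/(t+2m)$ of a turn apart, and they avoid the arc $|\sin(\theta/2)|<a$. Let $\mathcal W$ be the set of polynomials

$$w(z)=w_m\prod_{j=1}^m(z-z_j),\qquad|z_j-e^{i\theta_j}|\le m^{-4},\qquad e^{\langle F\rangle}\le|w_m|^2\le2e^{\langle F\rangle}.$$

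On every arc, the number of nodes differs from the mass of $\rho$ by at most $2$. The logarithmic potential of $\rho$ is $(F-\langle F\rangle)/2$. The logarithmic kernel, truncated at distance $m^{-2}$, has variation $O(\log m)$. Thus, uniformly in $\theta$,

$$\sum_j\log\max\{|e^{i\theta}-z_j|,m^{-2}\}=\tfrac12(F(\theta)-\langle F\rangle)+O(\log m).$$

We use this at a general point, at $\theta=0$, and summed over the nodes. As $F$ has variation $O(L)$, we get

$$1+|w|^2\le m^Ce^F,\qquad\|\mathbf w\|\ge m^{-C}e^{F(0)/2},\qquad|\Delta(z_1,\dots,z_m)|^2\gtrsim e^{-\mathcal E}.\tag{16}$$

The parametrization of $\mathcal W$ is injective, with Jacobian $|w_m|^{2m}|\Delta|^2$. Together with (5), this gives

$$\operatorname{vol}\mathcal W\gtrsim e^{m\langle F\rangle-\mathcal E},\qquad D_t(e^f)\lesssim e^{t\langle F\rangle+\mathcal E}.\tag{17}$$

It remains to bound the numerator of (8). The function $\det\mathbf Y^*\mathbf Y$ is a sum of squared moduli of holomorphic polynomials in $\mathbf y$. The reproducing kernel inequality for a complex Gaussian measure shows that its $E_w$-mean is at least $e^{-\mathcal Q(\mathbf y)}$ times its value at any point $\mathbf y$.

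Take $y_i=m^{-1}\sum_jz_j^i$, and add $1/(mw_m)$ to the last sample. Then $\mathcal Q(\mathbf y)=O(m)$. The first $m$ columns of $\mathbf Y$ form $\mathbf V_t\mathbf V_m^T/m$, where $\mathbf V_t=[z_j^i]_{i<t,\,j\le m}$. For nodes on the circle that are a fraction $\delta$ of a turn apart, $s_{\min}(\mathbf V_t)^2\ge t-1-1/\delta$ [16]. This bound is of order $m$ here, so $s_{\min}(\mathbf V_t)\ge1$ also after the perturbation.

The coefficient vector of $z^{t-1-m}w(z)$ annihilates the range of $\mathbf V_t$. Hence the last column of $\mathbf Y$ is at distance at least $1/(m\|\mathbf w\|)$ from that range. By (16),

$$E_w[\det\mathbf Y^*\mathbf Y]\gtrsim|\Delta|^2\|\mathbf w\|^{-2}\gtrsim e^{-\mathcal E}.$$

With (8) and (17), we obtain $\Pr\{\mathbf w\in\mathcal W\}\gtrsim e^{-K}$. By (7), (14) and (16),

$$p_L\ge e^{-((1+\varepsilon)^2\Gamma(\beta)+o(1))L^2}.$$

### 4.5. Real data

For real standard Gaussian $y_i$, a cruder bound suffices. Draw a real $\mathbf w\sim N(\mathbf 0,(\mathbf Y^T\mathbf Y)^{-1})$, so that $p_L\le4\Pr\{\|\mathbf w\|\ge e^L\}$. Hadamard's inequality gives $\det(\mathbf Y^T\mathbf Y)\le\|\mathbf y\|^{2m}$. The real form of (8), with (5), then gives

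$$p(\mathbf w)\lesssim D_t(e^f)^{-1/2}\le e^{-t\langle f\rangle/2}.$$

Since $\prod_{\zeta^m=1}|1-a_j\zeta|\le2$, we have

$$e^{-m\langle f\rangle/2}\le2^m\prod_{\zeta^m=1}(1+|w(\zeta)|^2)^{-1/2}.$$

In DFT coordinates, the integral of the right side over the $j$th shell is $\lesssim(C(L+j))^m$.

Next, for $0<\delta\le1$ and $|z|=1$, the factorization gives $|\varphi(z)|\le(1+\delta)^m|\varphi((1-\delta)z)|$. Harnack's inequality then yields $\max f\le2m\delta+2\langle f\rangle/\delta$. With $\delta=L/(2m)$, we find $\langle f\rangle\ge L(L+j)/(4m)$ on the $j$th shell. The remaining factor $e^{-(t-m)\langle f\rangle/2}$ is therefore at most $e^{-cL(L+j)}$. Summing over $j$ completes the proof of the following theorem.

**Theorem 1.** *Let $L\to\infty$, $m\asymp L^{3/2}$ and $t/m\to\beta\in(1,\infty)$. For i.i.d. standard complex Gaussian data, $p_L=e^{-(\Gamma(\beta)+o(1))L^2}$. For real Gaussian data, $p_L\le e^{-cL^2}$ for large $L$.*

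We next apply this result to the subbands of the long filter.

## 5. Spectral analysis of the long filter

Let $L\le\log M$ be large, let $n$ be an odd integer nearest to $L^{3/2}$, and put $d=\lfloor n/8\rfloor$. Fix a small $\eta>0$. Asymptotic terms refer to $L\to\infty$, uniformly in $M$.

### 5.1. Subband decomposition

Put $N=2(T+M)$. Consider the $N$-periodic Gaussian process with autocovariance $r_j$ for $|j|<N/2$ and zero at lag $N/2$. By Assumption 1, it exists for large $M$, and its spectrum is bounded above and away from zero. Its consecutive samples reproduce the law of $\mathbf X$. We may therefore write

$$\mathbf Z=1_O\,\mathbf C\,1_J\,\mathbf W,$$

where $\mathbf C$ is an $N\times N$ circulant, and $J$ and $O$ are runs of $M$ and $T$ indices. Vectors are extended by zero when needed.

The eigenvalues of $\mathbf C$ satisfy $\xi_{-l}=\bar\xi_l$. The variables $\xi_0,\dots,\xi_{N/2}$ are independent zero-mean Gaussians, real at the two ends and circular otherwise. Their variances lie in a fixed interval $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$. The $i$th largest singular value of $\mathbf Z$ is at most $\|\mathbf W\|$ times the $i$th largest $|\xi_l|$. Thus, for some $c_1>0$,

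$$E\sum_ie^{c_1s_i^2}\le CM.\tag{18}$$

Place index $i$ at $i/N\in\mathbb R/\mathbb Z$. Then $J$ and $O$ become arcs, with lengths tending to $1/(2\alpha+2)$ and $\alpha/(2\alpha+2)$. For an arc $S$, let $S^{\pm i}$ be the arc widened or narrowed by $i\eta$ at each end. When comparing grids, we use root-mean-square norms.

On an equispaced grid with at least $n$ points, let $\mathbf H_j$ be convolution with a normalized multiple of $\cos^{2d}(\pi x)e^{2\pi ijx}$. It passes only the frequencies $j-d,\dots,j+d$. Orthogonality of the exponentials gives

$$\sum_j|\mathbf H_j\mathbf u|^2=\kappa*|\mathbf u|^2\quad\text{pointwise},\tag{19}$$

where $\kappa\propto\cos^{4d}(\pi x)$ is a probability distribution. Its mass outside $[-\eta,\eta]$ is at most $e^{-cn}$.

Suppose that $\mathbf u$ is a trigonometric polynomial with frequencies in $[j-d,j+d]$. For the norms of any two such grids,

$$\|1_{S^{-2}}\mathbf u\|'\le\|1_S\mathbf u\|''+e^{-cn}\|\mathbf u\|.\tag{20}$$

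Indeed, convolve $1_{S^{-1}}$ with the probability density proportional to $\cos^{2d}(\pi x)$. The result $\psi\in[0,1]$ is exponentially close to one on $S^{-2}$ and to zero outside $S$. The product $\psi\mathbf u$ occupies at most $4d+1\le n$ consecutive frequencies, so it has the same norm on both grids.

Call a frequency $j$ *regular* if the band of $n$ frequencies centered at $j$ avoids $0$ and $N/2$, and let $B_j$ be that band. For the at most $2n$ other frequencies, let $B_j$ be the band of $3n$ frequencies centered at the nearer of $0$ and $N/2$. Polynomials with frequencies in $B_j$ are determined by their samples on a *coarse grid* of $|B_j|$ points. On these samples, $\mathbf C$ acts as a circulant $\mathbf C_j$ with eigenvalues $(\xi_l)_{l\in B_j}$.

If the variances on $B_j$ are equal, the first row of $\mathbf C_j$ is i.i.d. Gaussian. It is complex for regular $j$, and real after a modulation otherwise. The submatrices used below then have the law treated in Theorem 1, up to a scale factor of order $n^{-1/2}$.

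Unequal variances do not affect the exponents. The true density on a band is at most $e^{O(n)}$ times the density with all variances $\sigma_+^2$, and at least $e^{-O(n)}$ times that with all variances $\sigma_-^2$.

### 5.2. Counting small singular values

Put $\delta=e^{-L}$ and $\delta'=4\|\mathbf W^{-1}\|\delta$. Call $j$ *good* if $|\xi_l|\le n$ on $B_j$ and the submatrix of $\mathbf C_j$ with rows $O^{-3}$ and columns $J^{+3}$ has least singular value at least $\delta'$.

Let $\mathbf w$ be supported on $J$, with DFT vanishing within distance $d$ of every bad frequency. Then $\mathbf H_j\mathbf w=\mathbf 0$ for bad $j$, and $\|\mathbf C\mathbf w\|\le n\|\mathbf w\|$. For good $j$ and $\mathbf u=\mathbf H_j\mathbf w$, we have on the coarse grid

$$\delta'\|\mathbf u\|\le\|1_{O^{-3}}\mathbf C_j\mathbf u\|+(n+1)\|1_{(J^{+3})^c}\mathbf u\|.$$

By (20), on the original grid,

$$\delta'\|\mathbf u\|\le\|1_{O^{-1}}\mathbf C\mathbf u\|+(n+1)\|1_{(J^{+1})^c}\mathbf u\|+e^{-cn}\|\mathbf u\|.$$

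Take the $\ell_2$ norm over $j$. Since $\mathbf H_j$ commutes with $\mathbf C$, (19) gives

$$\delta'\|\mathbf w\|\le\|1_O\mathbf C\mathbf w\|+e^{-cn}\|\mathbf w\|.$$

By the min–max principle, $\mathcal N([0,\delta])$ is at most $n$ times the number of bad frequencies.

The limiting aspect ratio of the submatrices tends to $\alpha$ as $\eta\to0$. Also, $\Pr\{|\xi_l|>n\}\le e^{-cn^2}$. Theorem 1 therefore gives, for every $\varepsilon>0$ and $L_0(\varepsilon)\le L\le\log M$,

$$E\,\mathcal N([0,e^{-L}])\le Me^{-(\Gamma-\varepsilon)L^2}+e^{-cL^2}.\tag{21}$$

### 5.3. Filling short intervals

Let $\phi$ be smooth and constant near $0$, and put $\Phi=\sum_i\phi(s_i)$. Then $d\Phi=\sum_i\phi'(s_i)\mathbf u_i^T(d\mathbf Z)\mathbf v_i$. With $\mathcal F$ the unitary DFT, the gradient in $\xi_l$ satisfies

$$|\nabla_l\Phi|\le2\sum_i|\phi'(s_i)|\,|(\mathcal F\mathbf u_i)_l|\,|(\mathcal F\mathbf W\mathbf v_i)_l|.$$

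The Cauchy–Schwarz inequality, over $l$ or over $i$, gives

$$\sum_l|\nabla_l\Phi|\le C\sum_i|\phi'(s_i)|,\qquad\max_l|\nabla_l\Phi|\le C\sup|\phi'|.\tag{22}$$

Now let $\phi$ be a monotone step between $0$ and $1$ that varies only inside an interval $I$, with $|\phi'|\le2/|I|$. For a set $B\subset(0,N/2)$, let $\Phi^B$ result from resampling $(\xi_l)_{l\in B}$ together with their conjugates. For independent standard Gaussian vectors $G,G'$, one has $E|\Phi(G)-\Phi(G')|\le\sqrt{\pi/2}\,E\|\nabla\Phi(G)\|$ [17]. Applying this conditionally, for any family of disjoint sets $B$, we get from (22)

$$E\,\mathcal N(I)\ge c|I|\sum_B\Pr\{|\Phi^B-\Phi|\ge\tfrac12\}.\tag{23}$$

We also use Mirsky's inequality [18]: the total displacement of the ordered singular values is at most the nuclear norm of the perturbation.

*Intervals near zero.* Put $s_0=\exp(-L^{2/3})$. Let $I\subset[0,s_0]$ have length $\delta/3$, and take $\phi$ decreasing. We first show that a regular band $B=B_j$ can carry an almost null vector.

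Assume for the moment that the variances on $B$ are equal. Apply Theorem 1 to the submatrix of $\mathbf C_j$ with rows $O^{+3}$ and columns $J^{-3}$. For small $\eta$, with probability at least $e^{-(\Gamma+\varepsilon/4)L^2}$, it maps a unit vector $\mathbf u_0$ to a vector of norm at most $\delta^{1+\eta}$, and $|\xi_l|\le n$ on $B$. By (19) on the coarse grid, one of the nonzero vectors $\mathbf H_l\mathbf u_0$, after normalization, satisfies

$$\|1_{(J^{-2})^c}\mathbf u\|^2+\|1_{O^{+2}}\mathbf C_j\mathbf u\|^2\le4\delta^{2+2\eta}.$$

Cyclic shifts of the eigenvalues preserve their law. At the cost of a factor $1/n$ in probability, we may thus require the frequencies of $\mathbf u$ to lie in $[j-d,j+d]$.

We now apply (20) and restore the true variances. With probability at least $e^{-(\Gamma+\varepsilon/3)L^2}$, we have $|\xi_l|\le n$ on $B$, and some unit vector $\mathbf u$ with frequencies in $B$ satisfies

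$$\|1_{J^c}\mathbf u\|\le3\delta^{1+\eta},\qquad\|1_O\mathbf C\mathbf u\|\le3\delta^{1+\eta}.\tag{24}$$

This event depends only on the eigenvalues in $B$.

Take at least $cM/n$ disjoint regular bands in $(0,N/2)$. Let $\boldsymbol\Pi_B$ project onto the frequencies $B\cup(-B)$. Let $\mathbf P$ project onto the complex span $\mathcal V$ of the $\mathbf v_i$ with $s_i\le s_0$. By (21),

$$E\sum_B\big(\|\boldsymbol\Pi_B\mathbf W\mathbf P\|_F^2+\|\boldsymbol\Pi_B\mathbf W^{-T}\mathbf P\|_F^2\big)\le C\,E\dim\mathcal V\le Me^{-cL^{4/3}}.$$

Hence, for at least half of the bands, the following holds with probability $1-o(1)$:

$$\|\boldsymbol\Pi_B\mathbf W\mathbf P\|\le\delta^2,\qquad\|\boldsymbol\Pi_B\mathbf W^{-T}\mathbf P\|\le\delta^2,\qquad\max_{l\in B}|\xi_l|\le n.\tag{25}$$

Resample such a band, obtaining $\mathbf C'$ and $\mathbf Z'$. Condition on new eigenvalues for which the event (24) occurs, and fix $\mathbf u$. The old eigenvalues are independent of this choice. By Markov's inequality for the frequencies outside the band, with probability $1-o(1)$ we have both (25) and $\|\mathbf C'1_{J^c}\mathbf u\|\le Cn\delta^{1+\eta}$.

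On this event, $\mathbf v=\mathbf W^{-1}1_J\mathbf u$ satisfies

$$\|\mathbf v\|\ge c,\qquad\|\mathbf Z'\mathbf v\|\le Cn\delta^{1+\eta},\qquad\|\mathbf P\mathbf v\|\le\delta^2.$$

Moreover, $(\mathbf Z'-\mathbf Z)\mathbf P$ has rank at most $2n$ and norm at most $2n\delta^2$. On $\mathcal V+\mathbb C\mathbf v$, the operators $\mathbf Z'$ and $\mathbf Z\mathbf P$ therefore differ by at most $Cn^2\delta^{1+\eta}$ in nuclear norm.

On that space, $\mathbf Z\mathbf P$ has the singular values $s_i\le s_0$ and one additional zero. Restriction to a subspace can only increase the $i$th smallest singular value. Thus $\Phi^B\ge\Phi+1-Cn^2\delta^\eta$, and (23) yields

$$E\,\mathcal N(I)\ge2Me^{-(\Gamma+\varepsilon)L^2}.\tag{26}$$

*Intervals far from zero.* Let $I\subset[L,e^L]$ have length $e^{-5L}/3$ and right endpoint $s$, and take $\phi$ increasing. We use the singletons $B=\{l\}$ with $N/8\le l\le3N/8$.

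Now let $\mathbf P$ and $\tilde{\mathbf P}$ project onto the right and left singular vectors with $s_i\ge L$. By (18), their expected rank is at most $CMe^{-c_1L^2}$. As before, for at least half of these $l$, with probability $1-o(1)$,

$$\|\boldsymbol\Pi_B\mathbf W\mathbf P\|\le e^{-7L},\qquad\|\boldsymbol\Pi_B\tilde{\mathbf P}\|\le e^{-7L},\qquad|\xi_l|\le L.$$

Independently, the new eigenvalue has modulus in $[C_1s,2C_1s]$ with probability at least $e^{-Cs^2}$, where $C_1$ is a large constant.

The difference $\mathbf D=\mathbf Z'-\mathbf Z$ has rank at most two. The entries of $\mathbf D\mathbf W^{-1}$ are samples of a sinusoid with amplitude $2|\xi_l'-\xi_l|/N$ and frequency in $[\pi/4,3\pi/4]$. Computing its Frobenius norm gives $\|\mathbf D\|\ge c|\xi_l'-\xi_l|\ge3s$.

Replacing $\mathbf D$ by $(\mathbf I-\tilde{\mathbf P})\mathbf D(\mathbf I-\mathbf P)$ costs $O(e^{-6L})$ in nuclear norm. After this replacement, the singular values $s_i\ge L$ are unchanged, and the complementary block has norm greater than $s$. Hence $\Phi^B\ge\Phi+1-o(1)$. By (23), for some constant $C_2\ge1$,

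$$E\,\mathcal N(I)\ge2Me^{-C_2s^2}.\tag{27}$$

*Concentration.* Put $c_2=1/(2C_2)$. Cut $[0,s_0]$ into *inner cells* of length $e^{-L}$, and cut $[L,\min\{e^L,\sqrt{c_2\log M}\}]$ into *outer cells* of length $e^{-5L}$. We discard incomplete cells, and the second range may be empty. Suppose that $\limsup(\Gamma+\varepsilon)L^2/\log M<1$. Then there are $M^{o(1)}$ cells, and by (26) and (27) the middle third of each has expected count at least $M^c$.

For a cell $I$, take a smooth $\psi\in[0,1]$ supported inside $I$, equal to one on the middle third, with $|\psi'|\le4/|I|$. Put $\phi=\psi^r$ with $r=\lceil\log M\rceil$. Separating the cases $\psi\ge1/e$ and $\psi<1/e$ gives $|\phi'|\le Cr(\phi+1/M)/|I|$. The Gaussian Poincaré inequality and (22) give

$$\operatorname{Var}\Phi\le C(r/|I|)^2(E\Phi+1)=M^{o(1)}E\Phi.$$

By Chebyshev's inequality and a union bound, $\mathcal N(I)\ge\Phi\ge E\Phi/2$ in all cells w.h.p. We have proved the following theorem.

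**Theorem 2.** *Under Assumptions 1 and 3, the bounds (18) and (21) hold. Suppose also that $\varepsilon>0$, $L\to\infty$ and $\limsup(\Gamma+\varepsilon)L^2/\log M<1$. Then, w.h.p., every inner cell contains at least $Me^{-(\Gamma+\varepsilon)L^2}$ singular values, and every outer cell with right endpoint $s$ contains at least $Me^{-C_2s^2}$.*

We now turn these counts into the sparsity law.

## 6. Sparsity analysis

Let $k=k(M)\le M$ tend to infinity. Put $h=\min\{k,\log M\}$ and $L=L_k=\log(k/\sqrt h)$, so that $e^L\le k\le e^{2L}$ and $\sqrt h\le e^L$. Unless stated otherwise, we assume

$$\limsup\Gamma L^2/\log M<1.\tag{28}$$

By (18) and (21), w.h.p. all singular values lie in $(1/M,\sqrt{C\log M}\,]$. Applying (2), summing (21) over the shells $(e^{-j-1},e^{-j}]$, and using (18) and Markov's inequality, we obtain

$$\int\big(s^{-2}+e^{c_1s^2}\big)\,d\mu=O_P(1).\tag{29}$$

### 6.1. Upper bound on the errors

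Put $\delta=e^{-(1-\varepsilon)L}$ and $\lambda_+=C_3h$, with $C_3$ large. Let $P$ be the Chebyshev polynomial of degree $k$ for $[\delta^2,\lambda_+]$, normalized by $P(0)=1$. Then

$$|P(\lambda)|\le\begin{cases}1,&0\le\lambda\le\delta^2,\\ 2\exp(-2k\delta/\sqrt{\lambda_+})=2\exp(-ce^{\varepsilon L}),&\delta^2\le\lambda\le\lambda_+,\\ (8\lambda/\lambda_+)^k,&\lambda\ge\lambda_+.\end{cases}$$

If $h=\log M$, the last range contains no eigenvalue w.h.p. If $h=k$, then $\lambda P(\lambda)^2e^{-c_1\lambda}\le e^{-k}$ there. By (29), whether or not (28) holds, w.h.p.

$$E_p(k)\le\int_{[0,\delta]}s^{-2}\,d\mu+\exp(-e^{\varepsilon L/2}).\tag{30}$$

By (2), the conditional mean of the integral is at most $(C/M)\sum_{s_i\le\delta}s_i^{-4}$. Summing (21) over the shells between $1/M$ and $\delta$ bounds their expected contribution by $e^{-(\Gamma-2\varepsilon)(1-\varepsilon)^2L^2}+1/M$. Under (28), $1/M\le e^{-\Gamma L^2}$. Since $\varepsilon$ is arbitrary, Markov's inequality gives

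$$E_p(k)\le e^{-(\Gamma+o_P(1))L^2}.\tag{31}$$

### 6.2. Lower bound on the errors

For small $\varepsilon$, apply Theorem 2 with $\ell=(1+\varepsilon)L$ in place of $L$, so that now $s_0=\exp(-\ell^{2/3})$. By (2), given $\mathbf X$, the mass $\mu(I)$ stochastically dominates $c/M$ times a chi-square variable with $\mathcal N(I)\ge M^c$ degrees of freedom. Thus, w.h.p., $\mu(I)\ge c\,\mathcal N(I)/M$ for every cell. We work on this event.

Let $P$ attain $E_p(k)$. Put $R=\sqrt{c_2h}$ and

$$G(s)=P(s^2)\,(1-s^2/R^2)^{\lceil C_2R^2\rceil},\qquad H^2=E_p(k)\,e^{(\Gamma+2\varepsilon)\ell^2}.$$

The polynomial $G$ is even, has degree $O(k)$, and satisfies $G(0)=1$. Its second factor is at most $e^{-C_2s^2}$ on $[0,R]$. Also, $s^{2p}\ge e^{-2\ell}$ on $[e^{-\ell},R]$. Hence $|G|\le H$ at some point of every inner cell except the first, and at some point of every outer cell contained in $[\ell,R]$.

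The outer cells reduce the effective degree of $G$ near zero. Suppose that $R\ge2\ell$. Their length is $o(k^{-2})$, so Markov's polynomial inequality gives $|G|\le2H$ on $[\ell,R]$. The Green function of $[\ell^2,R^2]$ is $O(\ell/R)$ on the unit disc. The Bernstein–Walsh inequality, in the variable $s^2$, therefore gives

$$|G(s)|\le2He^{Ck\ell/R}\qquad\text{for complex }|s|\le1.$$

These classical inequalities can be found in [19]. By Cauchy's estimates, a Taylor polynomial $G_1$ of degree at most

$$D=\lceil Ck\ell/R\rceil=O(Le^L)$$

approximates $G$ within $H$ on $[-\frac12,\frac12]$. If $R<2\ell$, we take $G_1=G$, whose degree already obeys this bound.

In both cases $G_1(0)=1$, and every point of $[-s_0,s_0]$ lies within $3e^{-\ell}$ of a point where $|G_1|\le2H$. Consider

$$Y(\theta)=G_1(s_0\cos\theta)\sin^{2D}\theta .$$

This trigonometric polynomial has degree at most $3D$, with zeros of order $2D$ at $0$ and $\pi$. Bernstein's inequality and Taylor's formula give

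$$|Y(\theta)|\le(3e|\theta|/2)^{2D}\max|Y|,$$

and likewise near $\pi$. So $|Y|$ attains its maximum in $[\frac15,\pi-\frac15]$. Within $O(e^{-\ell}/s_0)=o(1/D)$ of the maximizer there is a point where $|Y|\le2H$. Bernstein's inequality now yields $1=Y(\pi/2)\le\max|Y|\le3H$.

Letting $\varepsilon\to0$ and using (31), we conclude that

$$E_p(k)=e^{-(\Gamma+o_P(1))L^2},\qquad p\in\{-1,0,1\}.\tag{32}$$

### 6.3. Individual coefficients

A slowly decaying tail might still be carried by a few scattered coefficients, which a proportionate update could exploit. To exclude this, we show that w.h.p. every polynomial of degree at most $k$ satisfies

$$\|P\|_\mu^2:=\int P(s^2)^2\,d\mu\le2k^2\int s^{-2}P(s^2)^2\,d\mu.\tag{33}$$

If $k>\log M$, this is immediate, because w.h.p. all $s_i\le k$. Otherwise $R\ge2\ell$, and each outer cell in $[\ell,2\ell]$ has mass at least $e^{-C\ell^2}$. Markov's polynomial inequality gives $|P(s^2)|\le e^{C\ell^2}\|P\|_\mu$ on that interval. Chebyshev's growth bound then gives $|P(s^2)|\le s^{2k}\|P\|_\mu$ for $s\ge k$. By (29), the range $s>k$ contributes $o_P(1)\|P\|_\mu^2$, uniformly in $P$. This proves (33).

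Apply (33) with $2k$ in place of $k$. By (3) and monotonicity, simultaneously for $k\le j\le2k$,

$$\frac{\tau_{2k}^2}{8k^2E_{-1}(k)}\le\gamma_j^2\le\tau_{k-1}.$$

Since $L_{2k}$ and $L_{k-1}$ equal $L+O(1)$, both sides are $e^{-(\Gamma+o_P(1))L^2}$ by (32). Any set of $k$ indices misses one of these $k+1$ coefficients. As $\tau_k^{\rm best}\le\tau_k$, the best $k$-term error has the same exponent.

Finally, suppose that $\liminf\Gamma L^2/\log M>1$ instead of (28). For small $\varepsilon$, (21) shows that the integral in (30) vanishes w.h.p. The remaining term is at most $\exp(-k^{\varepsilon/4})$. This completes the proof of our main result.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $k=k(M)\le M$ tend to infinity. Put*

$$\Gamma=\frac3{\log\frac{\alpha+2}{\alpha-1}},\qquad L_k=\log\frac k{\sqrt{\min\{k,\log M\}}},$$

*and let $e_k$ be any of $\gamma_k^2$, $\tau_k$, $\tau_k^{\rm best}$ and $\tau_k^{\rm cg}$.*

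*(i) If $\limsup\Gamma L_k^2/\log M<1$, then $-\log e_k/L_k^2\to\Gamma$ in probability.*

*(ii) If $\liminf\Gamma L_k^2/\log M>1$, then there is $c>0$ such that $e_k\le\exp(-k^c)$ w.h.p.*

We can now count the directions that a filter must keep. Let $\delta=\delta(M)\to0$ with $\delta\ge M^{-C}$, and put

$$\ell_\delta=\sqrt{\min\{\log(1/\delta),\log M\}/\Gamma}.$$

Pass to a subsequence on which $\ell_\delta^2/\log M$ converges, and choose $k_\pm$ with $L_{k_\pm}=(1\pm\varepsilon)\ell_\delta+O(1)$. By part (i), the errors at $k_-$ exceed $\delta$ w.h.p. For all but at most one value of $\varepsilon$, either (i) or (ii) applies at $k_+$, and the errors there are below $\delta$ w.h.p. The three errors are nonincreasing in $k$, and $\log k=\min\{2L_k,L_k+\frac12\log\log M\}$. This gives the following corollary.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $\delta\to0$ with $\delta\ge M^{-C}$ for a fixed $C$. If $k(\delta)$ is the least $k$ with $\tau_k^{\rm best}\le\delta$, then*

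$$\log k(\delta)=(1+o_P(1))\min\{2\ell_\delta,\ \ell_\delta+\tfrac12\log\log M\}.$$

*The same holds with $\tau_k$ or $\tau_k^{\rm cg}$ in place of $\tau_k^{\rm best}$.*

**Remark 6.1.** Part (i) contains two regimes. For $k\le\log M$, the error is $\exp\{-(\Gamma/4+o_P(1))\log^2k\}$. When $\log k/\log\log M\to\infty$, the constant becomes $\Gamma$. The factor of four comes from the large singular values. For the training length $T=2M$ used in [1], $\Gamma=3/\log4\approx2.16$, whereas (1) decays like $2^{-k}$.

**Remark 6.2.** In the range of Corollary 1, $k(\delta)$ grows more slowly than every power of $1/\delta$, so the Krylov basis does compress the solution. However, it grows faster than every power of $\log(1/\delta)$, while (1) calls for only about $\log(1/\delta)/\log\alpha$ directions. Neither whitening nor a free choice of coefficients closes this gap.

**Remark 6.3.** With noise, the law concerns $\hat{\mathbf w}$, because the true system has an error floor. For $\mathbf W=\mathbf I$ and $\sigma_v>0$, the covariance of $\mathbf w_0$ given the data is $(M\mathbf I+T\hat{\mathbf R}/\sigma_v^2)^{-1}\preceq\mathbf I/M$. By Jensen's inequality, the expected energy of $\mathbf w_0$ outside the first $k$ Krylov directions is at least $\sigma_v^2/(\sigma_v^2+r_0T/M)-k/M$.

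## 8. Conclusion

We have determined the decay exponent of the Krylov coefficients of the sample Wiener solution for a Gaussian tapped delay line with a proportional training record. The shift structure replaces geometric decay by a squared-logarithmic law, whose constant depends only on the ratio of training length to filter length. The results give the leading exponent rather than finite-length error values, and they concern the representation on which Krylov-proportionate filters operate rather than their subsequent learning curves. Non-Gaussian inputs, data-dependent preconditioners and the critical case $\Gamma L_k^2\sim\log M$ are not covered.
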